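# LOCAL SUBSTITUTIONS FAIL TO COMPOSE AT A SHARP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response on $n$ binary slots can tolerate every isolated identity merge, have an exact coordinated quotient of polynomial size, and still need exponentially many block states. We determine the optimal exponent of this separation. Suppose that each isolated merge uses at most a fraction $1/(tn)$ of a fixed error tolerance. We compute the optimal exponent for every $t$ and every polynomial budget of coordinated states, over all responses and all permutation groups. It is zero below quadratic budgets and increases only at degrees two, three, five, and six. At degree six it equals $(1-2t)_+$, and no subexponential budget gives more. Without a budget it equals $(1-t)_+$. At the discrepancy and tolerance of the previously known separation, we square the lower bound, from $2^{0.370n}$ to $2^{0.740n}$, and prove a ceiling of $2^{0.75n+o(n)}$. Finally, vanishing discrepancies and cubically many coordinated states can coexist with $2^{n-o(n)}$ block states at every tolerance below $1/4$.

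## 1 INTRODUCTION

Forgetting the distinction between two inputs can be harmless even when forgetting many distinctions is costly. Anonymous (2027, Theorem C) makes this precise with a bounded response on $r$ pairs of slots. Its singleton discrepancies are at most $1/(8r)$, and renaming the pairs gives an exact quotient with $\binom{r+3}{3}$ states. Nevertheless, block counts achieve error $1/256$ only with at least $2^{c_0r}$ states, where

$$c_0=1-\left(\tfrac12+\tfrac12e^{-4}\right)^2\approx0.7408 .$$

The full state space has $4^r$ elements, so this bound is less than its square root. The example leaves open how large the separation can be, and how few coordinated states suffice to produce it.

We treat these questions as one extremal problem and solve it on the exponential scale. Two effects compete. A response can use different bindings on inputs of even and odd size, so that no fixed pairing compresses it. On the other hand, a group with few orbits has subgroups that move almost any prescribed number of slots, and the orbits of these subgroups are unusually cheap to merge.

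Our contributions are as follows.

- We determine the optimal separation exponent for every polynomial budget, for subexponential budgets, and without a budget (Theorem A).
- At the original discrepancy and tolerance, we give a response that needs $4^{c_0r}$ block states. For the original response, we improve the two state counts to $3^{c_0r}$ and $\binom{r+2}{2}$ (Theorem B).
- We show that any exact group quotient of subexponential size doubles the compression guaranteed by small singleton discrepancies (Theorem C).
- We extend the separation to every nontrivial tolerance, with a number of erasable bits of optimal order (Theorem D).

## 2 RELATED WORK

The closest work is Anonymous (2027), which introduces behavioral quotients and proves the only earlier separation of this kind known to us. We use its framework and its spectral certificate. Our lower bounds build on its projection formula for a matching, its assignment of retained signal to blocks, and its clipping argument. We add bindings that depend on coalition size, an accounting in terms of state counts, and matching upper bounds. The error of a single block is a form of the symmetric influence of Blais et al. (2015). The harmonic analysis of slices that we use is classical (Diaconis, 1988; Filmus, 2016).

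Our upper bounds depend on the structure of groups with few orbits on subsets. Babai & Pyber (1994) show that these groups have large alternating composition factors. We locate those factors using the order bound of Maróti (2002) and the one-headed subnormal subgroups of Wielandt (1939). Taking powers to produce permutations of small support is a standard device; see, for example, Helfgott & Seress (2014). Falque & Thiéry (2020) classify closed infinite groups with polynomial orbit growth. Our decomposition into objects is a coarse finite counterpart and uses the same kind of histogram count. Related thresholds for the number of induced subgraphs appear in Alon & Bollobás (1989) and Erdős & Hajnal (1989). These works describe groups or graphs, whereas our question concerns the approximation of invariant functions.

## 3 SEPARATION EXPONENTS

### 3.1 RESPONSES AND STATE BUDGETS

Let $N=[n]$, and let the coalition $S\subseteq N$ be uniform. Write $x_i=\mathbf 1\{i\in S\}$ and $z_i=2x_i-1$. Norms are $L^2$ norms, and logarithms have base two.

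For a partition $\Pi$ of $N$, let $P_\Pi$ average over $G_\Pi=\prod_{B\in\Pi}\mathrm{Sym}(B)$. This is the orthogonal projection onto functions of the block counts $|S\cap B|$. For a real function $v$ on $2^N$, define

$$E_v(\Pi)=\|v-P_\Pi v\|^2,\qquad K(\Pi)=\prod_{B\in\Pi}(|B|+1),\qquad K_\varepsilon(v)=\min_{E_v(\Pi)\le\varepsilon}K(\Pi).$$

Let $\tau_{ij}$ exchange slots $i$ and $j$, and put

$$e_{ij}(v)=\tfrac14\|v-\tau_{ij}v\|^2,\qquad \Delta(v)=\max_{i<j}e_{ij}(v).$$

The quantity $e_{ij}$ is the error of merging only $i$ and $j$. It equals $q_{ij}/8$ in the notation of Anonymous (2027).

For $G\le\mathrm{Sym}(N)$, let $K(G)$ be the number of orbits of $G$ on $2^N$. If $v$ is $G$-invariant, we say that it has an *exact coordinated quotient* with $K(G)$ states. The support $\operatorname{supp}G$ is the set of slots that $G$ moves.

### 3.2 THE OPTIMAL EXPONENT

Fix $t>0$. A *$t$-admissible family* consists of one tolerance $\varepsilon>0$ and responses $v_n:2^{[n]}\to[0,1]$, for infinitely many $n$, such that

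$$\Delta(v_n)\le\frac{\varepsilon}{tn}.$$

Its *exponent* is $\limsup_n n^{-1}\log K_\varepsilon(v_n)$. For an integer $d\ge1$, let $R_d(t)$ be the supremum of the exponents of $t$-admissible families that have exact coordinated quotients with $O(n^d)$ states. Define $R_{\rm sub}(t)$ with $2^{o(n)}$ states, and $R_{\rm all}(t)$ with no restriction. The earlier separation gives $R_3(1/8)\ge c_0/2\approx0.370$.

Two constants occur in the answer:

$$\theta=\tfrac12\log3\approx0.792,\qquad \kappa=\tfrac13\log6\approx0.862 .$$

**Theorem A (Optimal relational separation).** *For $0<t\le1/2$,*

$$\boxed{R_d(t)=\begin{cases}
0,&d=1,\\
\theta(1-2t),&d=2,\\
\max\{\theta(1-2t),\ 1-2(2-\theta)t\},&d=3,4,\\
\max\{\kappa(1-2t),\ 1-2(2-\theta)t\},&d=5,\\
1-2t,&d\ge6.
\end{cases}}\tag{1}$$

*These values are unchanged if $O(n^d)$ is relaxed to $o(n^{d+1})$. For every $t>0$,*

$$\boxed{R_{\rm sub}(t)=(1-2t)_+,\qquad R_{\rm all}(t)=(1-t)_+.}\tag{2}$$

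Thus exponential separation first becomes possible at quadratically many coordinated states. For $t<1/2$, degree six is both necessary and sufficient to reach the best exponent available to any subexponential quotient. Section 4 gives the lower bounds, and Section 5 gives the upper bounds.

## 4 BINDINGS THAT FORCE LARGE BLOCK QUOTIENTS

### 4.1 FOUR RELATIONAL SCORES

Divide $n\ge5$ slots into objects of size $k$, each with slots labeled $1,\dots,k$. On every object, place the edges of two graphs $\Gamma_0,\Gamma_1$ as in Table 1. Define

$$Q_c=\sum_{ij\in\Gamma_c}z_iz_j+\sum_i\lambda_iz_i,\qquad Q(S)=Q_{|S|\bmod2}(S).$$

The weights $\lambda_i$ vanish except in family II, where the two slots of each object have weights $\pm\sqrt{(1-\theta)/2}$.

Table 1: The extremal scores. The local group $W$ has $s$ orbits on subsets of an object.

| Family | $k$ | $\Gamma_0$ | $\Gamma_1$ | $W$ | $s$ | $\rho$ | $\Lambda$ |
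|---|---|---|---|---|---|---|---|
| I | 2 | 12 | 12 | $\langle(12)\rangle$ | 3 | $\theta$ | $1$ |
| II | 2 | 12 | 12 | trivial | 4 | $1$ | $2-\theta$ |
| III | 3 | 12 | 13, 23 | $\langle(12)\rangle$ | 6 | $\kappa$ | $1$ |
| IV | 4 | 12, 34 | 13, 24 | $\langle(12)(34),(13)(24)\rangle$ | 7 | $1$ | $1$ |

Each score is invariant under $W\wr\mathrm{Sym}(n/k)$. An orbit of this group is a histogram of the $s$ local orbits. The exact coordinated quotient therefore has $\binom{n/k+s-1}{s-1}=O(n^{s-1})$ states.

**Proposition 1** (State cost of retained signal)**.** *For each family and every partition $\Pi$,*

$$\boxed{\Delta(Q)\le\Lambda,\qquad \log K(\Pi)\ge\rho\,\bigl(n-2E_Q(\Pi)\bigr).}$$

Family I is the score of Anonymous (2027), and its bound pairs can be merged at no cost. Family II penalizes these merges with a linear term, which raises the discrepancy between objects. Family IV avoids this increase by switching between two matchings. Appendix B proves the proposition.

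### 4.2 BOUNDED RESPONSES AT FIXED ERROR

Let $\psi_\beta$ clip to $[-\beta,\beta]$, and set

$$\sigma^2=\frac{n\Lambda}2,\qquad v=\frac12+\frac{\psi_\beta(Q/\sigma)}{2\beta},\qquad \varepsilon=\frac{t}{2\beta^2}.\tag{3}$$

These responses are $t$-admissible. Large fixed values of $\beta$ give exponent at least $\rho(1-2\Lambda t)$ minus an arbitrarily small loss, which yields the lower bounds in (1). The choice $\beta=4$, $t=1/8$ allows a direct comparison with the earlier theorem.

**Theorem B (Separation at the original parameters).** *Let $n=2r\ge8$ and $\varepsilon_0=1/256$. With $\beta=4$, the responses (3) satisfy $q_{ij}\le1/(8r)$ for all pairs. Moreover:*

1. *Family I has an exact coordinated quotient with $\binom{r+2}2$ states, and $K_{\varepsilon_0}(v)\ge3^{c_0r}$.*
2. *Family II has one with $\binom{r+3}3$ states, and $K_{\varepsilon_0}(v)\ge2^{0.686n}$ for large $r$.*
3. *For even $r$, family IV has one with $\binom{r/2+6}6$ states, and*

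$$\boxed{K_{\varepsilon_0}(v)\ge4^{c_0r}.}$$

Table 2: Exponents for $[0,1]$-valued responses with $q_{ij}\le1/(8r)$ at tolerance $1/256$. The earlier lower bound is $0.370$, with $O(n^3)$ coordinated states.

| Coordinated states | Attained (Theorem B) | Ceiling (Theorem A) |
|---|---|---|
| $O(n^2)$ | 0.587 | 0.595 |
| $O(n^3)$ through $o(n^6)$ | 0.686 | 0.699 |
| $O(n^6)$ through $2^{o(n)}$ | 0.740 | 0.750 |

## 5 COORDINATED SYMMETRY CERTIFIES BLOCK QUOTIENTS

We now allow arbitrary real responses and arbitrary permutation groups. No decomposition into objects is assumed.

### 5.1 SUBEXPONENTIAL BUDGETS

The certificate of Anonymous (2027, Theorem A) bounds the error of merging $b$ slots by $(b-1)\Delta(v)$. Hence $\Delta(v)\le\delta$ always implies

$$K_\varepsilon(v)\le(b+1)2^{n-b},\qquad b=\min\{n,\lfloor\varepsilon/\delta\rfloor+1\}.\tag{4}$$

This gives $R_{\rm all}(t)\le(1-t)_+$. Symmetry halves the cost per slot, because it removes the first nonconstant level of the exchange spectrum.

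**Proposition 2** (Doubled spectral gap)**.** *Let $v$ be invariant under $H\le\mathrm{Sym}(N)$, and let $\Pi_H$ be the partition of $N$ into $H$-orbits. Then*

$$\boxed{E_v(\Pi_H)\le\sum_{B\in\Pi_H,\ |B|\ge2}\frac1{|B|-1}\sum_{i<j\in B}e_{ij}(v)\le\tfrac12|\operatorname{supp}H|\,\Delta(v).}$$

To use this bound at a given tolerance, we need a subgroup with support of the right size and with long orbits. Call a subgroup *$M$-local* if it moves at most $n^{3/4}$ slots and each of its nontrivial orbits has size at least $M$.

**Proposition 3** (Covering by local subgroups)**.** *There is an absolute constant $C$ such that the following holds for each $M\ge7$ and all sufficiently large $n$. For every $G\le\mathrm{Sym}(N)$, all but at most*

$$CM\bigl(\log K(G)+n^{11/12}\log^3n\bigr)$$

*slots are moved by some $M$-local subgroup of $G$.*

**Theorem C (Compression from any small coordinated quotient).** *Let $K(G_n)=2^{o(n)}$. Uniformly over $\varepsilon,\delta>0$ and all $G_n$-invariant real functions with $\Delta(v)\le\delta$,*

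$$\boxed{\log K_\varepsilon(v)\le\left(n-\frac{2\varepsilon}{\delta}\right)_++o(n).}$$

This proves the upper bounds in Theorem A for $R_{\rm sub}$ and for $d\ge6$. Appendix A proves Proposition 2. Appendix C proves Proposition 3 and Theorem C.

### 5.2 POLYNOMIAL BUDGETS

A polynomial budget forces almost all slots into finitely many classes of interchangeable objects of bounded size. A class of linear size with $s$ local orbits needs $\Omega(n^{s-1})$ coordinated states. Below degree six, only a short list of objects is therefore possible.

Single-slot objects can all be merged at no cost. All larger objects on the list, with one exception, admit internal merges at negligible total cost. The exception is a pair of distinguishable slots. For such pairs, the cost of merging the two slots and the cost of forgetting the pair's name add up to essentially at most $\Delta(v)$. This constraint produces the term $1-2(2-\theta)t$ in (1). Appendix D gives the proof.

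## 6 SEPARATION AT EVERY NONTRIVIAL TOLERANCE

The constant predictor $1/2$ has error at most $1/4$ for every $[0,1]$-valued response, so no separation exists at that tolerance. Every smaller tolerance permits a nearly complete separation, already for the group that renames $r$ ordered pairs.

**Theorem D (Nearly incompressible responses).** *For each $0<\varepsilon<1/4$ there is a constant $C_\varepsilon$ with the following property. For every $n=2r$ and $0<\delta\le1$, some $v:2^N\to[0,1]$ has an exact coordinated quotient with $\binom{r+3}3$ states and satisfies*

$$\boxed{\Delta(v)\le\delta,\qquad K_\varepsilon(v)\ge2^{\,n-C_\varepsilon/\delta}.}$$

By (4), the order $1/\delta$ is optimal when $\delta\to0$ and $\delta\ge1/n$. For each fixed $\eta>0$, discrepancies $O(1/n)$ can force $2^{(1-\eta)n}$ block states. Discrepancies $O((\log n)/n)$ can force $2^{n-o(n)}$ block states. Appendix E gives the construction.

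## 7 DISCUSSION AND CONCLUSION

A small coordinated quotient has two consequences for identity erasure. It is compatible with almost no block compression, as Theorem D shows. It also guarantees about $2\varepsilon/\Delta$ erasable bits when $\varepsilon/\Delta$ is a fixed fraction of $n$ below one half, twice the guarantee for a general response. Theorem A shows that this guarantee is tight from degree six onward and gives the exact improvement at each lower degree.

The supremum in Theorem A ranges over fixed positive tolerances. For real-valued responses, rescaling our scores attains the stated exponents at every tolerance. If both the range $[0,1]$ and a particular tolerance are prescribed, clipping leaves a gap, as in Table 2. We do not close that gap, and we do not determine the exponents for Boolean-valued responses.

### AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

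### REPRODUCIBILITY STATEMENT

The results are analytical and use no experiments or computer enumeration. The external results used are stated in Appendices A and C. Maróti's bound depends on the classification of finite simple groups.

# A Exchange spectrum and the doubled gap

We use the following classical facts (Diaconis, 1988; Filmus, 2016). For a set $B$ of size $b$, the functions on $2^B$ decompose orthogonally into levels $V_{B,h}$, $0\le h\le b/2$. Level $h$ is a sum of copies of the irreducible $\mathrm{Sym}(B)$-module of shape $(b-h,h)$. This module is trivial for $h=0$, and is the space of zero-sum vectors in $\mathbb R^B$ for $h=1$. For $D\le b/2$, the module of functions on $D$-subsets contains each shape with $h\le D$ once. Finally,

$$\mathcal L_B=\sum_{i<j\in B}(I-\tau_{ij})\quad\text{acts on }V_{B,h}\text{ as }h(b-h+1).$$

Expanding squares gives $\langle v,\mathcal L_Bv\rangle=2\sum_{i<j\in B}e_{ij}(v)$. The least positive eigenvalue is $b$, which recovers the bound behind (4).

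We also use two elementary properties of projections. First, $\sqrt{E_v(\Pi)}$ is $1$-Lipschitz in $v$. Second, errors are subadditive when merges are made on disjoint sets of slots. Indeed, the corresponding projections commute, so $I-\prod_aP_a\preceq\sum_a(I-P_a)$.

**Proof of Proposition 2.** Let $\mathcal L=\sum_B\mathcal L_B/(|B|-1)$, summed over nontrivial orbits. Decompose $v$ by its vector of levels $(h_B)$. Since $H\le G_{\Pi_H}$, every component is $H$-invariant. The component with all levels zero is $P_{\Pi_H}v$.

Suppose that one level $h_B$ equals one and all others are zero. The corresponding space is a sum of copies of the zero-sum module of $B$. It has no nonzero $H$-invariant vector, because $H$ is transitive on $B$.

In every other nonconstant component, some level is at least two or at least two levels are positive. The number $h(b-h+1)/(b-1)$ exceeds one for $h=1$ and is at least two for $2\le h\le b/2$. Hence $2E_v(\Pi_H)\le\langle v,\mathcal Lv\rangle$, which is the first inequality. The second follows from $\binom b2/(b-1)=b/2$. ∎

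# B Proof of the lower bounds

This appendix proves Proposition 1, Theorem B, and the lower bounds in Theorem A.

## B.1 Singleton discrepancies

The indicator of either parity of $|S|$ is $\frac12(1\pm\prod_iz_i)$. It is invariant under all permutations, and $\prod_iz_i$ is orthogonal to polynomials of degree at most four. Therefore

$$E_Q(\Pi)=\tfrac12\sum_{c=0}^1E_{Q_c}(\Pi),\qquad e_{ij}(Q)=\tfrac12\sum_{c=0}^1e_{ij}(Q_c).$$

If $(a_{ij})$ is the adjacency matrix of $\Gamma_c$, then

$$Q_c-\tau_{ij}Q_c=(z_i-z_j)\Bigl(\lambda_i-\lambda_j+\sum_{l\ne i,j}(a_{il}-a_{jl})z_l\Bigr).$$

Thus $e_{ij}(Q_c)\le\frac12[(\lambda_i-\lambda_j)^2+\deg_ci+\deg_cj]$. Every slot in Table 1 has $\deg_0i+\deg_1i=2$. It follows that $e_{ij}(Q)\le1+\frac12(\lambda_i-\lambda_j)^2\le\Lambda$.

## B.2 Assigning retained signal to blocks

For $ij\in\Gamma_c$, let $\pi_c(ij)$ be the fraction of the $G_\Pi$-orbit of $\{i,j\}$ that lies in $\Gamma_c$. An orbit of $p$ pairs containing $m$ edges contributes $m^2/p$ to the squared norm of the projected quadratic part. That squared norm is therefore $\sum_{ij\in\Gamma_c}\pi_c(ij)$. Define

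$$C(B)=\frac14\sum_{c=0}^1\sum_{i\in B}\ \sum_{j:\,ij\in\Gamma_c}\pi_c(ij),\qquad L(B)=\sum_{i\in B}(\lambda_i-\bar\lambda_B)^2,$$

where $\bar\lambda_B$ is the mean weight in $B$. The two graphs have $n$ edges in total, so

$$E_Q(\Pi)=\frac n2-\sum_{B\in\Pi}\bigl(C(B)-L(B)\bigr).$$

It remains to prove

$$\sum_{B\in\Pi}\bigl(C(B)-L(B)\bigr)\le\frac1{2\rho}\sum_{B\in\Pi}\log(|B|+1).\tag{5}$$

The sum defining $C(B)$ has $2|B|$ terms, each at most one. Each is also at most $2/|B|$. For an edge leaving $B$, this holds because all degrees are at most two. For an edge inside $B$, it holds because each graph is a forest and has at most $|B|-1$ edges in $B$. Hence $C(B)\le1$ always, and $C(B)\le1/2$ for singletons.

Call a block *special* if it is the pair $\{1,2\}$ of an object in family I, II, or III. The slots of any other two-element block have no common neighbor in either graph. Thus edges leaving that block have $\pi_c\le1/2$. Its slots are adjacent in at most one graph, so

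$$C(B)\le\tfrac14\left(1+1+\tfrac12+\tfrac12\right)=\tfrac34<\theta.$$

Consequently every nonspecial block satisfies $C(B)\le\frac12\log(|B|+1)$. Since $\rho\le1$, only special blocks remain to be checked.

- In family I, $C(B)\le1=(\log3)/(2\theta)$.
- In family II, $L(B)=1-\theta$, so $C(B)-L(B)\le\theta=\frac12\log3$.
- In family III, suppose that slot 3 of the same object is not a singleton block. Then the edges 13 and 23 have $\pi_1\le1/2$, so $C(B)\le3/4$. Otherwise, group $B$ with that singleton. Their total is at most $3/2=(\log3+\log2)/(2\kappa)$.

Family IV has no special blocks. This proves (5) and Proposition 1. ∎

## B.3 Clipping

Let $Q$ be any function with $\Delta(Q)\le\Lambda$, and define $v$ by (3). Clipping preserves invariance and is $1$-Lipschitz, so

$$\Delta(v)\le\frac{\Lambda}{4\beta^2\sigma^2}=\frac{\varepsilon}{tn}.$$

Put $\xi=\|Q/\sigma-\psi_\beta(Q/\sigma)\|$. Then $\sqrt{E_Q(\Pi)}/\sigma\le2\beta\sqrt{E_v(\Pi)}+\xi$, and hence

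$$E_v(\Pi)\le\varepsilon\quad\Longrightarrow\quad2E_Q(\Pi)\le n\Lambda\bigl(\sqrt{2t}+\xi\bigr)^2.\tag{6}$$

For the four families, Proposition 1 now gives

$$\log K_\varepsilon(v)\ge\rho n\Bigl[1-\Lambda\bigl(\sqrt{2t}+\xi\bigr)^2\Bigr].\tag{7}$$

Each $Q_c$ is a sum of independent, bounded, centered variables, one per object. Thus $\mathbb EQ^4\le\mathbb EQ_0^4+\mathbb EQ_1^4=O(n^2)$. Since $(|y|-\beta)_+\le y^2/(4\beta)$, we have $\xi=O(1/\beta)$ uniformly in $n$. Taking the supremum over fixed $\beta$ proves all lower bounds in (1), and the lower bound for $R_{\rm sub}$.

**Proof of Theorem B.** Here $q_{ij}=8e_{ij}\le1/(4n)=1/(8r)$. As in Anonymous (2027), the tail bound $\mathbb P(|X|>y)\le2e^{-y^2/2}$ implies

$$\mathbb E(|X|-4)_+^2\le4e^{-8}\int_0^\infty ye^{-4y}\,dy=\frac{e^{-8}}4.\tag{8}$$

In family I, $Q/\sigma$ is a normalized sum of $r$ independent signs, so this tail bound holds. In family IV, the product of the $r$ edge signs of either matching is $\prod_iz_i$. The joint law of $Q_c$ and the parity therefore does not depend on $c$, and $Q$ has the law of $Q_0$. Both families thus have $\xi\le e^{-4}/2$, and (7) gives $\log K_{\varepsilon_0}(v)\ge\rho c_0n$.

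In family II, $\sigma^2=\operatorname{Var}Q$. The central limit theorem and the fourth moment bound show that $\xi$ converges to its value for a standard Gaussian, to which (8) applies. The exponent is at least $1-(2-\theta)(1-c_0)>0.686$. ∎

## B.4 Responses without a coordinated budget

Let $m=\lfloor n^{1/4}\rfloor$ and $\eta=n^{-1/10}$. For large $n$, choose signs $a_{ic}$, $i\in N$, $c\in\mathbb Z_m$, such that

$$\Bigl|\frac1m\sum_ca_{ic}a_{jc}\Bigr|\le\eta\qquad(i\ne j).$$

Such signs exist because random signs fail with probability at most $n^2e^{-m\eta^2/2}$. Put $Q_c=\sum_ia_{ic}z_i$ and $Q(S)=Q_{|S|\bmod m}(S)$.

For a monomial $\chi$ of degree at most four, expansion in $m$-th roots of unity gives

$$\Bigl|\mathbb E\bigl[\chi\,\mathbf 1\{|S|\equiv c\}\bigr]-\tfrac1m\mathbb E\chi\Bigr|\le\cos(\pi/m)^{n-4}=e^{-\Omega(\sqrt n)}.$$

The polynomials $Q_c^4$, $(Q_c-\tau_{ij}Q_c)^2$, and $(Q_c-P_\Pi Q_c)^2$ have total absolute coefficient sum $O(n^4)$. We may therefore average uniformly over $c$ at a uniform additive cost $o(1)$. This gives $\mathbb EQ^4=O(n^2)$ and $\Delta(Q)\le1+\eta+o(1)$. It also gives

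$$E_Q(\Pi)=n-\sum_{B\in\Pi}\frac1{m|B|}\sum_c\Bigl(\sum_{i\in B}a_{ic}\Bigr)^2+o(1)\ge n-|\Pi|-\eta n-o(1).$$

Apply (6) with $\Lambda=1+o(1)$, and use $\log K(\Pi)\ge|\Pi|$. The clipped family has exponent at least $1-\frac12(\sqrt{2t}+O(1/\beta))^2$. Hence $R_{\rm all}(t)\ge(1-t)_+$. ∎

# C Groups with subexponentially many orbits

This appendix proves Proposition 3 and Theorem C. Throughout, $n$ is sufficiently large. We use two published theorems.

**Babai & Pyber (1994, Theorem 1).** There is an absolute $c>0$ with the following property. If $M\ge4$ and a permutation group $G$ of degree $b$ has no composition factor $\mathrm{Alt}(m)$ with $m>M$, then $\log K(G)\ge cb/M$.

**Maróti (2002, Corollary 1.1).** A primitive group of degree $b$ that does not contain $\mathrm{Alt}(b)$ has order less than $50b^{\sqrt b}$.

## C.1 Subgroups attached to composition factors

An *atom* is a finite group $A$ with a unique maximal normal subgroup $A^*$, whose *head* $A/A^*$ is nonabelian. An atom is perfect, and each of its nontrivial quotients maps onto its head. The next lemma goes back to Wielandt (1939); we include a proof.

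**Lemma 1.** *Let $Z\trianglelefteq X$ be finite groups. The subnormal atoms of $X$ not contained in $Z$ correspond bijectively to the nonabelian factors in a composition series of $X/Z$. Each head is isomorphic to the corresponding factor.*

*Proof.* First let $X/Z$ be nonabelian simple. The normal subgroups of $X$ not contained in $Z$ are closed under intersection, since the commutator of two of them still maps onto $X/Z$. Let $A$ be the least one. The same construction for $(A,A\cap Z)$ gives a subgroup normalized by $X$, which must be $A$. So every proper normal subgroup of $A$ lies in $Z$, and $A$ is an atom.

Let $T=T_0\trianglelefteq\dots\trianglelefteq T_l=X$ with $T\not\le Z$. Every $T_j$ maps onto $X/Z$. If $A\le T_{j+1}$, then $A\cap T_j$ is normal in $A$ and contains $[A,T_j]\not\le Z$, so $A\le T_j$. By descent, $A\trianglelefteq T$. If $T$ is an atom, then $T^*=T\cap Z$, which forces $T=A$.

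In general, take a series $Z=X_0\trianglelefteq\dots\trianglelefteq X_l=X$ with simple factors. Assign a subnormal atom not contained in $Z$ to the least $j$ such that $X_j$ contains it. It maps onto $X_j/X_{j-1}$, so this factor is its head. The first case gives exactly one atom for each nonabelian factor. ∎

Call an atom in $\mathrm{Sym}(N)$ *large* if its head is $\mathrm{Alt}(m)$ with $m>n^{2/3}$. This head has order greater than $50n^{\sqrt n}$.

**Lemma 2.** *Let $G\le\mathrm{Sym}(N)$ and $i\in N$. At most one large subnormal atom of $G$ moves $i$. The other subnormal atoms with alternating head that move $i$ satisfy*

$$\sum_A\log|A/A^*|=O(n^{2/3}\log^2n).$$

*Proof.* Take an unrefinable subgroup chain $H_0<\dots<H_l=G$, where $H_0$ is the stabilizer of $i$. The action of $H_j$ on the cosets of $H_{j-1}$ gives a primitive group $P_j$ of degree $b_j$. We have $\prod_jb_j\le n$ and $l\le\log n$.

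Assign a subnormal atom moving $i$ to the least $j$ such that $H_j$ contains it. It is subnormal in $H_j$ and acts nontrivially on these cosets. By Lemma 1, the atoms assigned to $j$ correspond to distinct composition factors of $P_j$.

Either $|P_j|<50n^{\sqrt n}$, or the only possible nonabelian factor of $P_j$ is one copy of $\mathrm{Alt}(b_j)$. Each $j$ therefore contributes $O(n^{2/3}\log n)$ to the sum. A large atom requires $b_j>n^{2/3}$, which holds for at most one $j$. ∎

## C.2 Objects of a large atom

**Lemma 3.** *Let $A$ be a large atom with head $\mathrm{Alt}(m)$.*

1. *Its support splits into $m$ objects of a common size $k<n^{1/3}$, which $A$ permutes as $\mathrm{Alt}(m)$.*
2. *Every $g\in\mathrm{Sym}(N)$ maps the objects of $A$ to those of $gAg^{-1}$.*
3. *If $p$ is prime and $\max(k,3)<p\le m$, each $p$-cycle of objects has a lift of order $p$ supported on those $p$ objects.*

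*Proof.* On each nontrivial orbit, choose a block system with at least two blocks on which $A$ acts primitively. The induced group maps onto $\mathrm{Alt}(m)$, so by Maróti's bound it contains the alternating group of its degree. Being perfect, it equals that group. Hence its degree is $m$ and its kernel is $A^*$. All automorphisms of $\mathrm{Alt}(m)$ come from $\mathrm{Sym}(m)$, so these block systems can be indexed compatibly by $[m]$. Uniting blocks with the same index gives the objects.

If slot $i$ lies in object $O$, its stabilizer $A_i$ has index at most $k$ in the stabilizer of $O$. The group $\mathrm{Alt}(m-1)$ has no proper subgroup of such small index, so $A_iA^*$ is the stabilizer of $O$. Thus $i$ and $j$ share an object exactly when $A_iA^*=A_jA^*$. This description proves the second claim.

For the third, take any lift and raise it to a power congruent to $1$ modulo $p$ and to $0$ modulo $k!$. The result induces the same cycle, fixes all other objects pointwise, and has order $p$. ∎

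For a set $T$ of at least $p$ objects, let $A[T]$ consist of the elements of $A$ supported on their union. Since the $p$-cycles generate $\mathrm{Alt}(T)$, this subgroup induces $\mathrm{Alt}(T)$. In particular, it has at most $k$ orbits on that union.

## C.3 Covering and compression

**Proof of Proposition 3.** Let $U$ be the set of slots moved by no $M$-local subgroup. It is $G$-invariant. Consider the subnormal atoms of $G$ with head $\mathrm{Alt}(m)$, $m\ge M$.

If such an atom has support of size at most $n^{3/4}$, it is itself $M$-local. Indeed, its action on a nontrivial orbit has order at least $m!/2$, so that orbit has size at least $m$.

If it is large, choose a prime $p$ with $\max(k,M)<p\le2\max(k,M)$. The lifts in Lemma 3 generate cyclic $M$-local subgroups, and these cover its support. In both cases the atom fixes $U$ pointwise.

Let $\mathcal W$ be the set of remaining atoms. Each moves more than $n^{3/4}$ slots. Summing Lemma 2 over slots gives

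$$w:=\sum_{A\in\mathcal W}\log|A/A^*|=O(n^{11/12}\log^2n).$$

Conjugation defines an action of $G$ on $\prod_{A\in\mathcal W}A/A^*$ that permutes the factors. Its kernel $G_1$ contains no member of $\mathcal W$, since each acts nontrivially on its own head. Also $|\mathcal W|\le w$, and each head has outer automorphism group of order two. Hence

$$|G:G_1|\le|\mathcal W|!\,2^{|\mathcal W|+w}=2^{O(n^{11/12}\log^3n)}.$$

Subnormal atoms of $G_1$ are subnormal in $G$. By Lemma 1, the group induced by $G_1$ on $U$ has no composition factor $\mathrm{Alt}(m)$ with $m\ge M$. The Babai–Pyber theorem now gives

$$c|U|/M\le\log K(G_1)\le\log K(G)+\log|G:G_1|.\qquad∎$$

**Proof of Theorem C.** Fix $M\ge7$. Starting from the trivial group, adjoin $M$-local subgroups one at a time. Stop when the next would make the support larger than $2\varepsilon/\delta$, or when none remain. Each step adds at most $n^{3/4}$ slots. By Proposition 3, the resulting group $H$ satisfies

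$$\min\{n,2\varepsilon/\delta\}-o(n)\le|\operatorname{supp}H|\le2\varepsilon/\delta.$$

Proposition 2 gives $E_v(\Pi_H)\le\varepsilon$. All nontrivial $H$-orbits have size at least $M$, so

$$\log K(\Pi_H)\le n-|\operatorname{supp}H|+n\frac{\log(M+1)}M.$$

Let $n\to\infty$ and then $M\to\infty$. ∎

# D Proof of the upper bounds below degree six

Fix $d\le5$ and $0<t\le1/2$. Let $v=v_n$ be invariant under $G=G_n$, where $K(G)=o(n^{d+1})$ and $\Delta(v)\le\delta:=\varepsilon/(tn)$. We work along a subsequence attaining the limit superior that defines the exponent.

## D.1 Classes of bounded objects

Let $A_1,\dots,A_\ell$ be the subnormal atoms of $G$ with heads $\mathrm{Alt}(m_a)$, $m_a\ge n/\log^2n$. They are large, so their supports are disjoint by Lemma 2. Let $k_a$ be their object sizes. Then $\ell,k_a\le\log^2n$.

The set of remaining slots is $G$-invariant. By Lemma 1, the group induced on it has no composition factor $\mathrm{Alt}(m)$ with $m\ge n/\log^2n$. By the Babai–Pyber theorem, this set has size $O(n/\log n)$.

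For each atom, record the histogram of $|S\cap O|$ over its objects. By Lemma 3, $G$ only permutes these histograms. Hence

$$K(G)\ge\frac1{\ell!}\prod_a\binom{m_a+k_a}{k_a}\ge\left(\frac n{\log^6n}\right)^{\sum_ak_a},$$

so $\sum_ak_a=O(1)$.

A *type* of $A_a$ is an orbit of $A_a$ on pairs $(O,x)$, where $O$ is one of its objects and $x\subseteq O$. Let $s_a\le2^{k_a}$ be the number of types. Every type occurs on every object, so every type histogram occurs. The group $G$ permutes the boundedly many types. Therefore

$$K(G)\ge\frac{1}{(\sum_as_a)!}\prod_a\binom{m_a+s_a-1}{s_a-1}=\Omega\Bigl(\prod_am_a^{s_a-1}\Bigr).$$

Pass to a subsequence on which $\ell,k_a,s_a$ are constant and each $m_a/n$ converges. Discard the atoms whose limit is zero. The supports of the others, called *classes*, cover $n-o(n)$ slots. Each class has $m=\Theta(n)$ objects and $s\le d+1\le6$ types.

## D.2 Merges inside objects

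Let $D=\lfloor\sqrt n\rfloor$, and let $\bar v$ be the projection of $v$ onto $\bigoplus_{h\le D}V_{N,h}$. This projection commutes with all permutations. Thus $\bar v$ is $G$-invariant and $\Delta(\bar v)\le\delta$. The spectrum in Appendix A gives

$$\|v-\bar v\|^2\le\frac{n(n-1)\delta}{(D+1)(n-D)}=o(1).\tag{9}$$

Moreover, $\bigoplus_{h\le D}V_{N,h}$ embeds, as a $\mathrm{Sym}(N)$-module, in a sum of copies of the module $\mathcal M_D$ of functions on $D$-subsets.

Fix a class with atom $A$. Call a transposition $\tau$ inside an object $O$ *free* if $(O,x)$ and $(O,\tau x)$ have the same type for every $x\subseteq O$.

**Lemma 4.** *Every free transposition fixes $\bar v$.*

*Proof.* By the embedding, it suffices to show that $\tau$ fixes all $A$-invariant vectors of $\mathcal M_D$. We prove that $\tau X$ lies in the $A$-orbit of $X$ whenever $|X|=D$. Put $x=X\cap O$.

Fix a prime $p>\max(k,3)$. The elements of $A$ supported on at most $p$ objects generate a normal subgroup not contained in $A^*$, so they generate $A$. They define a connected graph on the type of $(O,x)$, with at most $m2^k$ vertices. By Lemma 3, each closed neighborhood contains a vertex on every object, so it has at least $m$ vertices. Taking every third vertex of a shortest path gives disjoint closed neighborhoods. The diameter is therefore less than $3\cdot2^k$.

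Hence some $g\in A$, supported on $O(1)$ objects, maps $(O,x)$ to $(O,\tau x)$. The pointwise stabilizer of $O$ induces $\mathrm{Alt}(m-1)$ on the other objects, and $X$ meets only $o(m)$ objects. We can therefore conjugate $g$ by an element of this stabilizer so that its support avoids $X\setminus O$. The conjugate agrees with $g$ on $O$ and maps $X$ to $\tau X$. ∎

Table 3 lists all possibilities with $s\le6$.

Table 3: Objects with at most six types, and blocks generated by free transpositions.

| $(k,s)$ | Free block sizes | Bits per slot |
|---|---|---|
| $(1,2)$ | treated in D.4 | $0$ |
| $(k,k+1)$, $2\le k\le5$ | $k$ | $\log(k+1)/k\le\theta$ |
| $(2,4)$ | treated in D.3 | — |
| $(3,6)$ | $2,1$ | $\kappa$ |
| $(4,6)$ | $2,2$ | $\theta$ |

To verify the table, identify types with orbits of an object's stabilizer on its subsets. Subsets of different sizes have different types, so $s\ge k+1$. If equality holds, every transposition is free. Otherwise $2\le k\le4$, and $k=2$ forces $s=4$.

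For $k=3$, complementation shows that there are exactly two singleton types and that $s=6$. Exchanging the two slots of the same type is free.

For $k=4$, complementation leaves only one possibility: one singleton type, one triple type, and two pair types. The pair types are complementary regular graphs, so one is a perfect matching. Exchanging the ends of either matching edge is free.

## D.3 Pairs with distinguishable slots

Suppose $(k,s)=(2,4)$. The objects can be labeled $\{f_i,g_i\}$ so that $A$ acts as $\mathrm{Alt}(m)$ on the indices. Every coalition has two objects in the same state, so it is fixed by an odd index permutation. Thus $\bar v$ is invariant under all index permutations. Set

$$a=e_{f_1f_2}(\bar v)=e_{g_1g_2}(\bar v),\qquad b=e_{f_1g_1}(\bar v),\qquad c=e_{f_1g_2}(\bar v).$$

**Lemma 5.** $a+b\le(1+o(1))\delta$.

*Proof.* Number the slots $f_1,g_1,f_2,g_2$ as $1,2,3,4$. Expand $\bar v$ in $z_1,\dots,z_4$, with coefficients depending on the other slots. It is invariant under $(13)(24)$, and its homogeneous parts contribute additively to $a,b,c$.

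Degrees zero and four contribute nothing. The linear part has the form $u(z_1+z_3)+u'(z_2+z_4)$. It contributes zero to $a$ and equally to $b$ and $c$. The cubic part is $z_1z_2z_3z_4$ times such an expression, so it behaves in the same way. Write the quadratic part as

$$\alpha(z_1z_2+z_3z_4)+\gamma(z_1z_4+z_2z_3)+\mu(z_1z_3+z_2z_4)+\nu(z_1z_3-z_2z_4).$$

Its contributions to $a,b,c$ are, respectively,

$$\|\alpha-\gamma\|^2,\qquad\|\mu-\gamma\|^2+\|\nu\|^2,\qquad\|\alpha-\mu\|^2+\|\nu\|^2.$$

Consequently

$$a+b-c=2\langle\alpha-\gamma,\mu-\gamma\rangle\le2\sqrt\delta\,\|\mu-\gamma\|.\tag{10}$$

The operators $T_j=(I-\tau_{f_jg_j})/2$ are commuting orthogonal projections, and

$$T_1T_2\bar v=\tfrac12(\mu-\gamma)(z_1-z_2)(z_3-z_4).$$

A product of $D+1$ distinct $T_j$ vanishes on $\mathcal M_D$, because every $D$-subset misses one of the corresponding objects. Hence $\sum_jT_j\preceq DI$ on levels at most $D$. Applying this to $T_1\bar v$ and using index symmetry gives

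$$(m-1)\|\mu-\gamma\|^2=\sum_{j\ne1}\|T_jT_1\bar v\|^2\le D\|T_1\bar v\|^2\le D\delta.$$

Since $D=o(m)$ and $c\le\delta$, the claim follows from (10). ∎

## D.4 Assembling the partition

Fix $0<y<2t$, and let $F$ be the right side of (1) at $t=y/2$. We show that each class, of size $km$, has a partition with

$$\text{error for }\bar v\ \le(1+o(1))\frac{ykm\delta}2,\qquad\text{state cost}\ \le Fkm+o(n)\text{ bits}.\tag{11}$$

If $k=1$, merge the whole class. Since $\mathrm{Alt}(m)$ is transitive on subsets of each size, this has zero error and costs $O(\log n)$ bits.

If $k\ge2$, choose a set $T$ of $\lfloor ym\rfloor$ objects, and partition their union into the orbits of $A[T]$. These at most $k$ blocks cost $O(\log n)$ bits. By Proposition 2, their error is at most $ykm\delta/2$.

If $(k,s)\ne(2,4)$, partition each remaining object as in Table 3. Lemma 4 shows that this adds no error. Up to $o(1)$, the cost per slot is at most $\theta(1-y)$, or $\kappa(1-y)$ when $(k,s)=(3,6)$. The former case requires $d\ge2$ and the latter requires $d=5$. Hence (11) holds.

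If $(k,s)=(2,4)$, then $d\ge3$. The first inequality of Proposition 2 bounds the error on $T$ by $yma$. Put $y'=\min(y,1-y)$. Merge the two slots in each of $\lfloor y'm\rfloor$ further objects, and leave the other slots as singletons. By subadditivity and Lemma 5, the error is at most

$$m(ya+y'b)\le ym(a+b)\le(1+o(1))ym\delta.$$

Up to $o(1)$, the cost per slot is

$$1-y-y'+\theta y'=\max\{1-(2-\theta)y,\ \theta(1-y)\}\le F.$$

This proves (11) in all cases.

Combine the class partitions, and leave the $o(n)$ other slots as singletons. The resulting partition has $\log K(\Pi)\le Fn+o(n)$ and

$$E_{\bar v}(\Pi)\le(1+o(1))\frac{y}{2t}\,\varepsilon.$$

By (9), $E_v(\Pi)\le\varepsilon$ for large $n$. Letting $y\uparrow2t$ completes the proof of Theorem A. ∎

# E Proof of the separation at every tolerance

This appendix proves Theorem D. Label the objects $\{f_i,g_i\}$, $i\in[r]$, and let

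$$Y=\sum_{i=1}^rx_{f_i}(1-x_{g_i}).$$

Every function of $Y$ is invariant under index permutations, which have $\binom{r+3}3$ orbits. For $i\ne j$, the difference $Y-\tau Y$ is, up to sign:

- $x_{f_i}-x_{g_i}$ for $\tau=(f_i\,g_i)$;
- $(x_{f_i}-x_{f_j})(x_{g_i}-x_{g_j})$ for $\tau=(f_i\,f_j)$ or $(g_i\,g_j)$;
- $(x_{f_i}-x_{g_j})(1-x_{g_i}+x_{f_j})$ for $\tau=(f_i\,g_j)$.

Thus every transposition changes $Y$ by at most two, and changes it by exactly one with probability at least $1/4$.

Choose a trigonometric polynomial

$$\phi(y)=\tfrac12+\sum_{0<|j|\le J}a_je^{\mathrm ijy},\qquad0\le\phi\le1,\qquad V:=\sum_j|a_j|^2>\varepsilon.$$

A sufficiently high Fejér mean of the indicator of a half-circle has these properties. Set

$$\omega=\sqrt\delta\,\min\Bigl\{\frac\pi{2J},\frac1{\|\phi'\|_\infty}\Bigr\},\qquad v=\phi(\omega Y).$$

Then $|v-\tau v|\le2\sqrt\delta$ for every transposition, so $\Delta(v)\le\delta$.

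Fix a partition $\Pi$ and put $h=n-|\Pi|$. Its blocks contain at least $h/2$ disjoint transpositions. Each shares an object with at most two others. We can therefore select at least $h/6$ of them that touch pairwise disjoint sets of objects.

Let $\chi_j=e^{\mathrm ij\omega Y}$, where $0<|j|\le2J$. For every transposition $\tau$,

$$\Bigl\|\frac{\chi_j+\tau\chi_j}2\Bigr\|^2=1-\mathbb E\sin^2\frac{j\omega(Y-\tau Y)}2\le1-\frac{\omega^2}{4\pi^2}.$$

The function $\chi_j$ is a product of independent factors of modulus one, one for each object. These squared norms therefore multiply when we average over the selected transpositions. Further averaging over $G_\Pi$ cannot increase the norm, so

$$|\mathbb E\chi_j|\le\|P_\Pi\chi_j\|\le\zeta:=\exp\Bigl(-\frac{h\omega^2}{48\pi^2}\Bigr).$$

With $L=\sum_j|a_j|$, expansion gives $\|v-\frac12\|^2\ge V-L^2\zeta$ and $\|P_\Pi(v-\frac12)\|\le L\zeta$. Hence

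$$E_v(\Pi)\ge V-2L^2\zeta.$$

If $E_v(\Pi)\le\varepsilon$, then $\zeta\ge(V-\varepsilon)/(2L^2)$. Since $\phi$ depends only on $\varepsilon$, this implies $h\le C_\varepsilon/\delta$. Finally,

$$K(\Pi)\ge2^{|\Pi|}\ge2^{\,n-C_\varepsilon/\delta}.\qquad∎$$
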